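# Existence and Size of Primal-Dual Gradient Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which functions have primal-dual gradient (pdg) structure along a manifold, and how many multipliers such a structure needs. Every lower semicontinuous semialgebraic (or o-minimally definable) function is shown to have one along each piece of a finite partition of the domain of its Clarke subdifferential. If the function is locally Lipschitz and the piece is a primal track, then $\dim\mathcal V\,(1+\dim\mathcal U)$ multipliers suffice. This bound is sharp for $\dim\mathcal V\ge2$, so strong transversality cannot be added. Without definability, bounded subdifferentials along a primal track have pdg structure whenever they are covered by uniformly $C^{1,\theta}$ selections. In fixed dimension $O(1/\theta)$ multipliers then suffice. This order is attained in $\mathbb R^3$, and $C^1$ selections are not enough.

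**AMS Subject Classification.** Primary: 49J52, 90C31; Secondary: 03C64, 52A20

**KEY WORDS:** $\mathcal{VU}$-decomposition, primal track, partial smoothness, semialgebraic function, smooth selection.

## 1 Introduction

Consider a nonsmooth function $f$ on $\mathbb R^n$ and a manifold $\mathcal M$ of kinks along which $f$ is smooth. Partial smoothness [13] requires the subdifferential to vary continuously along $\mathcal M$. The *primal-dual gradient* (pdg) structure of Mifflin and Sagastizábal [14], [15], [16] requires more. All these subdifferentials must be obtained from the gradients of finitely many $C^2$ functions and a single convex set $\Delta$ of multipliers. In [16] this hypothesis, with a rank condition called strong transversality, gives a $C^2$ primal track and a $C^1$ selection through each subgradient. The hypothesis also underlies the $\mathcal{VU}$-chain rule of [11]. It is known for particular classes, such as finite max-functions and maximum eigenvalue functions. Hare [10] compared it with partial smoothness and with the decomposability of [19], and gave examples showing that the classes differ.

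Weaker kinds of structure are known to be automatic for semialgebraic functions. Their domains split into manifolds on which all subgradients have the same tangential part [4], with Lipschitz-type estimates at nearby points [2]. Semialgebraic set-valued maps with closed values are strictly continuous at generic points [7]. Partial smoothness holds at the minimizers of almost all linear perturbations [3], [9]. None of these results produces a fixed multiplier set. To see the difficulty, consider the convex function

$$f(u,w_1,w_2):=u^2+w_1^2+w_2^2+\max\{w_1,\,-w_1,\,w_2,\,uw_1-w_2\}.$$

Along the $u$-axis near the origin, its subdifferential is a translate of the quadrilateral with vertices $(\pm1,0)$, $(0,1)$ and $(u,-1)$. The diagonals cross at $(u/2,0)$, so the affine shape changes with $u$. Two multipliers therefore cannot describe these two-dimensional sets. Three can, but only because there are four vertices. For a moving convex set with infinitely many extreme points, it is not clear that any finite number will do.

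Our main results show that finitely many multipliers do suffice, under either of two natural hypotheses. Write $p$ for the dimension of the manifold and $k$ for that of the subdifferentials along it.

- Every lower semicontinuous definable function has pdg structure along the pieces of a finite partition (Theorem 4.3). For locally Lipschitz functions and pieces with $k+p=n$, at most $k(p+1)$ multipliers are needed, whatever the complexity of $f$. This count is sharp for $k\geq 2$ (Proposition 5.1).
- For bounded subdifferentials along a primal track, the selection property in [16, Thm. 4.2(i)] has a converse: uniformly $C^{1,\theta}$ selections imply pdg structure with at most $13kp/\theta$ multipliers (Theorem 3.3). The order $1/\theta$ is optimal, and the converse fails for $C^1$ selections (Theorem 5.3).

Geometrically, we represent a family of convex sets as projections of one finite-dimensional convex set. No single set serves for all planar convex bodies; see Klee's account [12] of Mazur's problem and Bessaga's solution. The closest positive result we know is the isometric embedding theorem of Burago and Ivanov [6], which concerns smooth, strongly convex Finsler norms. Here the sets may have corners, flat faces and, in the definable case, unbounded directions.

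Section 2 reduces pdg structure to a property of selections. Section 3 treats smoothly moving subdifferentials, and Section 4 treats definable functions. Lower bounds are given in Section 5.

Our notation follows [16] and [17]. In particular, $J$ applied to a map denotes its Jacobian, and $C^{r,\theta}$ denotes maps whose $r$th derivatives are Hölder continuous with exponent $\theta$.

## 2 Notation. Tracks and function structure

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), with Clarke subdifferential $\overline\partial f$. Where $\overline\partial f(x)$ is nonempty, $\mathcal V(x)$ is the subspace parallel to its affine hull and $\mathcal U(x):=\mathcal V(x)^\perp$.

We call a $p$-dimensional $C^2$ submanifold $\mathcal M$ a *track* if $f|_{\mathcal M}$ is $C^2$, the sets $\overline\partial f(x)$ for $x\in\mathcal M$ are nonempty and of constant dimension $k$, and

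$$\text{each } g\in\overline\partial f(x)\text{ projects onto } T_{\mathcal M}(x) \text{ as the gradient of } f|_{\mathcal M} \text{ at } x. \tag{1}$$

Then $\mathcal V(x)$ is normal to $\mathcal M$, so $k+p\le n$. When $k+p=n$ we call $\mathcal M$ a *primal track*. In that case $k=\dim\mathcal V$ and $p=\dim\mathcal U$. The primal tracks of [16] and the active manifolds of $C^2$-partly smooth functions are locally of this kind.

### 2.1 pdg structure along a track

We say that $f$ has *pdg structure along $\mathcal M$ at $\bar x\in\mathcal M$* if there are a ball $B$ about $\bar x$, $C^2$ *primal functions* $f_0,\dots,f_{m_1},\varphi_1,\dots,\varphi_{m_2}$ on $B$, and a closed convex set $\Delta\subset\mathbb R^{1+m_1+m_2}$ with these properties:

(i) $\mathcal M\cap B=\{x\in B: f_i(x)=f(x)\text{ for all }i,\ \varphi_\ell(x)=0\text{ for all }\ell\}$.

(ii) The first $1+m_1$ entries of each $\alpha\in\Delta$ are nonnegative and sum to one. The set $\Delta$ contains the first $1+m_1$ unit vectors. For each $\ell$ it has an element whose only nonzero entry among the last $m_2$ is the $\ell$th.

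(iii) For all $x\in\mathcal M\cap B$,
$$\overline\partial f(x)=\Big\{\sum_{i=0}^{m_1}\alpha_i\nabla f_i(x)+\sum_{\ell=1}^{m_2}\alpha_{m_1+\ell}\nabla\varphi_\ell(x):\alpha\in\Delta\Big\}.$$

This is the definition of [16] with $\mathcal P=\mathcal M\cap B$ and with all primal functions active on $\mathcal M$, which is called primal feasibility there. Specifying $\mathcal M$ matters, since for $\mathcal M=\{\bar x\}$ the conditions can always be met.

The *size* of the structure is its number $m_1+m_2$ of free multipliers. It is at least $k$, and strong transversality means that it equals $k$.

### 2.2 Relation to selections

Let $\chi$ be a $C^2$ parametrization of $\mathcal M$ with $\chi(0)=\bar x$. Let the columns of the $n\times(n-p)$ matrix $\bar V$ span a complement of $T_{\mathcal M}(\bar x)$. Then $\Theta(u,w):=\chi(u)+\bar Vw$ is a local diffeomorphism. By (1),

$$J\Theta(u,0)^\top\,\overline\partial f(\chi(u))=\{\nabla(f\circ\chi)(u)\}\times K(u),\qquad K(u):=\bar V^\top\overline\partial f(\chi(u)). \tag{2}$$

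Thus $K(u)$ is an affine copy of the subdifferential.

A *selection* on a ball $W$ is a map $\zeta$ with $\zeta(u)\in K(u)$ for all $u\in W$. A set $\mathcal Z$ of maps *generates* $K$ on $W$ if, for every $y\in W$ and $z\in K(y)$, some selection $\zeta\in\mathcal Z$ satisfies $\zeta(y)=z$.

**Lemma 2.1.** *Let $\mathcal M$ be a track through $\bar x$.*

(i) *If $f$ has pdg structure of size $m$ along $\mathcal M$ at $\bar x$, then $K$ is generated near $0$ by an affine space of $C^1$ maps of dimension at most $m$. These maps are $C^{1,\theta}$ if the primal functions are $C^{2,\theta}$.*

(ii) *If $K$ is generated near $0$ by an $m$-dimensional affine space $\mathcal Z$ of $C^1$ maps, then $f$ has pdg structure along $\mathcal M$ at $\bar x$. Its size is at most $m$ if $\mathcal M$ is primal, and at most $m+1$ otherwise.*

*In (ii), the primal functions can be taken $C^{2,\theta}$ if $\chi$ and $f\circ\chi$ are $C^{2,\theta}$ and $\mathcal Z\subset C^{1,\theta}$. They can be taken definable and $C^q$, $q\ge2$, if all these data are.*

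*Proof.* For item (i), use the maps
$$u\mapsto\bar V^\top\Big(\sum\alpha_i\nabla f_i+\sum\alpha_{m_1+\ell}\nabla\varphi_\ell\Big)(\chi(u)),\qquad \sum_{i\le m_1}\alpha_i=1 .$$

For item (ii), fix a smooth compactly supported $\rho$ on $\mathbb R^p$ with integral one. Given a $C^1$ map $\zeta$ with components $\zeta^i$, define for small $(u,w)$
$$E\zeta(u,w):=\sum_i w_i\int\zeta^i(u+w_is)\rho(s)\,ds .$$
Integration by parts gives
$$\partial_{u_j}E\zeta=-\sum_i\int\zeta^i(u+w_is)\,\partial_j\rho\,ds,\qquad \partial_{w_i}E\zeta=\int\zeta^i(u+w_is)\big(\rho-\operatorname{div}(s\rho)\big)\,ds .$$
So $\nabla E\zeta$ is as smooth as $\zeta$. Also $E\zeta(u,0)=0$ and $\nabla E\zeta(u,0)=(0,\zeta(u))$. In the definable $C^q$ case, use $E\zeta:=\langle w,\zeta(u)\rangle$ instead.

The selections in $\mathcal Z$ form a closed convex set $S$. Choose elements $\zeta_0,\zeta_0+\zeta_1,\dots,\zeta_0+\zeta_{m'}$ of $S$ that span it affinely, with $m'\le m$. Put $m_1:=0$ and
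$$f_0\circ\Theta:=f\circ\chi+E\zeta_0,\qquad\varphi_\ell\circ\Theta:=E\zeta_\ell,\qquad\Delta:=\Big\{(1,a):\zeta_0+\sum a_\ell\zeta_\ell\in S\Big\}.$$
Condition (ii) of the definition holds by construction, and condition (iii) follows from (2).

If $\mathcal M$ is primal, the vectors $\zeta_\ell(0)$, $\ell\ge1$, span $\mathbb R^{n-p}$. Hence near $\bar x$ the $\varphi_\ell$ vanish together only when $w=0$, which gives condition (i). Otherwise, append the primal function $|w|^2$ and replace $\Delta$ by $\Delta\times[0,1]$. □

## 3 Structure results for smoothly moving subdifferentials

In this section $p,k\ge1$. We consider a uniformly bounded family of closed convex sets $K(u)\subset\mathbb R^k$, for $u$ near $0\in\mathbb R^p$, with $\operatorname{int}K(0)\ne\emptyset$. For $0<\theta\le1$ we use the following condition.

> $(T_\theta)$ There are a ball $W$ about $0$ and $C>0$ such that, for all $y\in W$ and $z\in K(y)$, some $k\times p$ matrix $L$ with $|L|\le C$ satisfies
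> $$\operatorname{dist}\big(z+L(u-y),K(u)\big)\le C|u-y|^{1+\theta}\quad\text{for all }u\in W.$$

We turn the affine map in $(T_\theta)$ into a selection by pulling it toward the interior by an amount of order $|u-y|^{1+\theta}$. For $\theta=1$ this parallels the representation of lower-$C^2$ functions by quadratics [17, Thm. 10.33]. For $\theta<1$ the functions $|\cdot-y|^{1+\theta}$ span an infinite-dimensional space, so we need substitutes for them.

The next lemma supplies these. It groups scales into finitely many classes, as in Assouad's embedding [1]. A paraproduct-type term then cancels the large interactions within each class.

**Lemma 3.1.** *Let $0<\theta<1$ and $N:=\lceil4/\theta\rceil$. There are $2N+1$ functions in $C^{1,\theta/2}(\mathbb R)$ and $c>0$ with the following property. For each $y\in\mathbb R$, some linear combination $b_y$ of these functions, $1$ and $t$ satisfies*
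$$c|t-y|^{1+\theta}\le b_y(t)\le5|t-y|^{1+\theta}\quad\text{whenever }|t-y|\le1 .$$

*Proof.* Let $\beta:=\theta/2$. Choose $Q\ge384$ so that $Q^{-\theta}\le\frac12$ and $Q^{\theta-1}\le\frac12$. For integers $j,l\ge0$ put
$$\lambda_j:=Q^j,\qquad c_j(t):=\lambda_j^{-\beta}e^{-\mathrm i\lambda_jt},\qquad\psi_l(t):=\lambda_l^{-1-\beta}e^{\mathrm i\lambda_lt}.$$
Write $j\sim l$ when $j\equiv l \pmod N$, and define
$$G_y(t):=\operatorname{Re}\Big[\sum_{j\sim l,\ j<l}c_j(t)\psi_l(t)-\sum_{j\sim l}c_j(y)\psi_l(t)\Big].$$

The first sum does not depend on $y$. The second is a complex linear combination of the $N$ sums of the $\psi_l$ over residue classes. Thus all $G_y$ lie in the span of $2N+1$ real functions.

Each of these functions is a series over $l$ whose $l$th term has $\nu$th derivative $O(\lambda_l^{\nu-1-\beta})$ for $\nu=0,1,2$. Such a series converges in $C^1$. Its sum is $C^{1,\beta}$, because $\sum_l\min\{\lambda_l^{-\beta},\lambda_l^{1-\beta}\delta\}=O(\delta^\beta)$.

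Let $R[g]:=g(t)-g(y)-g'(y)(t-y)$ and $b_y(t):=R[G_y]$. The double series and their first derivatives converge absolutely, so $R$ may be applied term by term. Suppose $0<\delta:=|t-y|\le1$, and put
$$s_l:=\lambda_l^{-1-\theta}\min\{\lambda_l\delta,(\lambda_l\delta)^2\}.$$
Summing two geometric series gives $\sum_l s_l\le4\delta^{1+\theta}$. We also use the bound $|R[e^{\pm \mathrm i\lambda\,\cdot}]|\le2\min\{\lambda\delta,(\lambda\delta)^2\}$.

A pair with $j=l$ contributes $\lambda_l^{-1-\theta}(1-\cos\lambda_l\delta)$, which lies in $[0,s_l]$. For the index with $1/Q<\lambda_l\delta\le1$, this contribution is at least $\delta^{1+\theta}/(4Q)$.

A pair with $j>l$ contributes at most $2Q^{-\beta(j-l)}s_l$ in absolute value.

A pair with $j<l$ contributes the real part of
$$R\big[(c_j-c_j(y))\psi_l\big]=\big(c_j(t)-c_j(y)\big)\big(\psi_l(t)-\psi_l(y)\big)+R[c_j]\,\psi_l(y).$$
Its modulus is at most $2Q^{-(1-\beta)(l-j)}s_l+2Q^{-(1+\beta)(l-j)}s_j$.

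In the last two cases $|j-l|$ is a positive multiple of $N$. Since $1-\beta\ge\beta$ and $\beta N\ge2$, all pairs with $j\ne l$ together contribute at most
$$6\sum_{d\ge1}Q^{-2d}\sum_ls_l\le48\,Q^{-2}\delta^{1+\theta}\le\frac{\delta^{1+\theta}}{8Q}.$$
The result follows with $c=1/(8Q)$. □

**Proposition 3.2.** *Let $K$ be as above and satisfy $(T_\theta)$.*

(i) *If $\theta=1$, there are $\bar z\in\mathbb R^k$, $\kappa>0$ and a compact convex set $D\subset\mathbb R^k\times\mathbb R^{k\times p}$ such that, for all small $u$,*
$$K(u)=\bar z+(1-\kappa|u|^2)\,\{a+Au:(a,A)\in D\}. \tag{3}$$

(ii) *If $\theta<1$, then $K$ is generated near $0$ by an affine space of $C^{1,\theta/2}$ maps of dimension at most $13kp/\theta$.*

*Proof.* Translate an interior point $\bar z$ of $K(0)$ to the origin. By $(T_\theta)$, the support function of $K(u)$ on unit vectors is at least that of $K(0)$ minus $O(|u|)$. After shrinking $W$, every $K(u)$ therefore contains the closed ball of some fixed radius $r>0$ about $0$. We may also assume that $d:=u-y$ satisfies $C|d|+C|d|^{1+\theta}\le r/2$ for all $u,y\in W$.

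Take $y,z,L$ as in $(T_\theta)$. We claim that, for $0<\tau\le1$ and $e\in\mathbb R^k$,
$$C|d|^{1+\theta}+|e|\le\tau r/2\quad\Longrightarrow\quad z+Ld-\tau z+e\in K(u). \tag{4}$$
Write $z+Ld=s+e'$ with $s\in K(u)$ and $|e'|\le C|d|^{1+\theta}$. The vector in (4) equals
$$(1-\tau)s+\tau\big[s-z+(e+e')/\tau\big].$$
The bracket has norm at most $r$, so the claim follows by convexity.

To show item (i), let $\kappa:=4C/r$ and $\varrho(u):=1-\kappa|u|^2$. Put
$$a:=z/\varrho(y),\qquad A:=(L+2\kappa\,ay^\top)/\varrho(y).$$
Expanding gives
$$\varrho(u)(a+Ad)=z+Ld-\kappa|d|^2z+e,\qquad e:=\kappa|d|^2(z-a)-\kappa\big(2\langle y,d\rangle+|d|^2\big)Ad .$$
If $W$ has small radius $\varepsilon$, then $|e|=O(\varepsilon)|d|^2$, uniformly in $y$ and $z$. So for small $\varepsilon$, (4) applies with $\tau=\kappa|d|^2$ at every $u\neq y$. Thus $\varrho(u)(a+A(u-y))$ is a selection through $(y,z)$.

Let $D$ consist of all $(a,A)$ for which $\varrho(u)(a+Au)$ is a selection on $W$. This set is closed, convex and bounded, and (3) holds.

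To show item (ii), let $b(y,u):=\sum_{i=1}^pb_{y_i}(u_i)$, with $b_{y_i}$ from Lemma 3.1. This function lies between two positive multiples of $|d|^{1+\theta}$. Choose $\kappa$ with $C|d|^{1+\theta}\le\kappa\, b(y,u)\,r/2$, and then shrink $W$ so that $\kappa b\le1$. By (4) with $e=0$,
$$u\mapsto z+L(u-y)-\kappa\,b(y,u)\,z$$
is a selection through $(y,z)$. Each of its $k$ components lies in a fixed space of dimension at most $1+p(2N+2)\le13p/\theta$. □

Apart from the scalar factor, (3) is a linear parameter system in the sense of Rogers and Shephard [18], with $p$ parameters. Families having an affine selection through each point also occur in [5].

**Theorem 3.3.** *Let $\mathcal M$ be a primal track with $p,k\ge1$, and suppose that $\overline\partial f$ is bounded on $\mathcal M$ near $\bar x$. Let $K$ be given by (2).*

(i) *If $(T_\theta)$ holds, then $f$ has pdg structure along $\mathcal M$ at $\bar x$. Its size is at most $k(p+1)$ if $\theta=1$, and at most $13kp/\theta$ if $\theta<1$.*

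(ii) *If $\chi$ and $f\circ\chi$ have Hölder continuous second derivatives, then the following are equivalent:*

- (a) *$f$ has pdg structure along $\mathcal M$ at $\bar x$ whose primal functions have Hölder continuous Hessians;*
- (b) *for some $\theta>0$, a bounded subset of $C^{1,\theta}$ generates $K$ near $0$;*
- (c) *$(T_\theta)$ holds for some $\theta>0$.*

*Proof.* Item (i) and the implication (c)⇒(a) follow from Proposition 3.2 and Lemma 2.1. If (a) holds, Lemma 2.1(i) gives generating selections in a finite-dimensional subspace of some $C^{1,\theta}$. They are bounded in the supremum norm, hence also in the $C^{1,\theta}$ norm, which is (b). Taylor's formula gives (b)⇒(c). □

We next show that for definable functions no selection hypothesis is needed, and that boundedness can be dropped too.

## 4 Structure results for definable functions

Fix an o-minimal structure on the real field, for example the semialgebraic sets, and an integer $q\ge2$. We use the monotonicity theorem, $C^q$ cell decomposition, definable choice and dimension theory from [8]. We also use two further published results.

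- A definable subset of $\Omega\times\mathbb R^k$ with open fibers is relatively open over each piece of some finite definable partition of $\Omega$ [8, Ch. 6, §2].
- The domain of an lsc definable function $f$ has a finite partition into definable $C^q$ manifolds on which $f$ is $C^q$ and (1) holds [4].

A *box* is a set $W\times(0,\tau_0)$, where $W\subset\mathbb R^p$ is a nonempty open ball and $\tau_0>0$. The following lemma is of a kind familiar from stratification theory.

**Lemma 4.1.** *Let $s(u,\tau)$ be a definable map on a box. On some smaller box, $s$ is $C^2$, and those components of $s$ that were bounded on the original box have bounded first and second derivatives with respect to $u$.*

*Proof.* First observe that in any finite definable partition of a box, one piece contains a box. Indeed, for each $u$ some piece contains a segment $\{u\}\times(0,\tau(u))$. Choose the piece and $\tau(u)>0$ definably. On some ball the piece is constant and $\tau(\cdot)$ is continuous, which proves the observation. By cell decomposition, it follows that $s$ is $C^2$ on a box.

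Now let $g$ be bounded, definable and $C^1$ on a box, and let $g_i:=\partial g/\partial u_i$. On a smaller box we may assume, after a change of sign, that $g_i\ge0$. The limit $\ell(u):=\lim_{\tau\downarrow0}g_i(u,\tau)$ exists in $[0,\infty]$.

By Fatou's lemma, the integral of $\ell$ over any segment parallel to the $i$th axis is at most $2\sup|g|$. So $\{\ell=\infty\}$ has empty interior. Being definable, $\ell$ is then bounded by some constant $C$ on a ball. Over that ball the set $\{g_i>C+1\}$ contains no box, so its complement contains one.

Apply this argument successively to the bounded components of $s$ and then to their first derivatives. □

Let $\mathcal Q$ denote the space of maps $u\mapsto a+Au+|u|^2c$ from $\mathbb R^p$ to $\mathbb R^k$. Its dimension is $k(p+2)$.

**Proposition 4.2.** *Let $K$ be a definable mapping with nonempty closed convex values on an open set $\Omega\subset\mathbb R^p$, $p\ge1$. Apart from a definable set of dimension less than $p$, the set $\Omega$ is a finite disjoint union of definable open sets, on each of which*
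$$K(u)=\bar z(u)+T(u)K'(u)$$
*with the following properties:*

(i) *$\bar z$ and $T$ are definable and $C^q$, the matrix $T(u)$ has full column rank $k$, and $0\in\operatorname{int}K'(u)\subset\mathbb R^k$;*

(ii) *$\mathcal Q$ generates $K'$ near every point.*

*Proof.* Throughout, we may split $\Omega$ into finitely many definable open pieces and discard definable sets of lower dimension.

*Step 1: a moving frame.* Let $\pi_j$ delete the first $j$ coordinates. For a nonempty open convex set $O\subset\mathbb R^k$ there are an integer $d$ and a basis $e_1,\dots,e_k$ such that

- $\pi_dO$ is bounded, and
- for $j<d$, the set $\pi_jO$ is mapped into itself by translation along positive multiples of $e_{j+1}$.

To see this, recall that an unbounded open convex set has a nonzero recession direction. Take it as $e_1$, pass to the quotient, and repeat.

Choose $\bar z(u)\in\operatorname{ri}K(u)$ definably. Choose such a basis for $\operatorname{ri}K(u)-\bar z(u)$, also definably, and let its vectors be the columns of $T(u)$. We may assume that $k$ and $d$ are constant, that item (i) holds, and that $\pi_dK'(u)$ is locally uniformly bounded. We may also assume that
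$$\mathcal O:=\{(u,z):u\in\Omega,\ z\in\operatorname{int}K'(u)\}$$
is open. Let $\pi_j$ act on pairs $(u,z)$ through $z$. Then each $\pi_j\mathcal O$ is open as well.

We claim that, for compact $X\subset\Omega\times\mathbb R^k$,
$$\pi_dX\subset\pi_d\mathcal O\quad\Longrightarrow\quad X+(0,t)\subset\mathcal O\ \text{ for some }t\in\mathbb R^k. \tag{5}$$
Suppose $j<d$ and $\pi_{j+1}X\subset\pi_{j+1}\mathcal O$. The open sets $\pi_j\mathcal O-\sigma(0,e_{j+1})$ increase with $\sigma$ and cover $\pi_jX$. By compactness, a translate of $X$ along $e_{j+1}$ has its $\pi_j$-image in $\pi_j\mathcal O$. Descending from $j=d-1$ to $j=0$ proves (5).

*Step 2: selections on a uniform neighborhood.* For $z\in K'(y)$, call $(y,z)$ *$\tau$-good* if the open ball $B(y,\tau)$ lies in $\Omega$ and some element of $\mathcal Q$ is a selection of $K'$ on this ball through $(y,z)$. Let $G$ be the set of $y$ for which a single $\tau\in(0,1)$ makes all pairs $(y,z)$ $\tau$-good. This set is definable. We show that $\Omega\setminus G$ has empty interior.

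Suppose not. Definable choice gives $s(y,\tau)\in K'(y)$, defined on a box, such that $(y,s(y,\tau))$ is never $\tau$-good. We may assume that $\pi_ds$ is bounded. By Lemma 4.1, on a box $W\times(0,\tau_0)$ the map $s$ is $C^2$, and the first two $u$-derivatives of $\pi_ds$ have norm at most some $C>0$.

Fix $y\in W$. Choose $r>0$ such that
$$\bar B(y,r)\subset W,\qquad \bar B(y,r)\times\bar B(0,r)\subset\pi_d\mathcal O .$$
Put $\kappa:=2C/r$, and take $\varepsilon\in(0,r]$ with $C\varepsilon\le r/2$ and $\kappa\varepsilon^2\le1$. None of these choices depends on $\tau$.

Now fix $\tau<\min\{\varepsilon,\tau_0\}$ and write $s(u)$ for $s(u,\tau)$. For $0<|u-y|\le\varepsilon$, Taylor's formula gives
$$s(u)=s(y)+L(u-y)+|u-y|^2e(u),$$
where $e$ is bounded and $|\pi_de|\le C$. Let $X$ be the closure of the set of pairs
$$\big(u,\ s(u)-s(y)-e(u)/\kappa\big),\qquad 0<|u-y|\le\varepsilon .$$
It is compact. Since $C\varepsilon+C/\kappa\le r$, we have $\pi_dX\subset\pi_d\mathcal O$. Take $t$ from (5) and put $\sigma:=\kappa|u-y|^2\le 1$. Then
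$$s(y)+L(u-y)+\kappa|u-y|^2\big(t-s(y)\big)=(1-\sigma)s(u)+\sigma\big[s(u)-s(y)-e(u)/\kappa+t\big].$$
The right side lies in $K'(u)$ by convexity. The left side is an element of $\mathcal Q$ with value $s(y)$ at $y$. So $(y,s(y))$ is $\tau$-good, a contradiction.

*Step 3: conclusion.* Choose a suitable $\tau(y)$ definably on $G$. Outside a set of dimension less than $p$ it is continuous, hence locally bounded below by some $\tau_1>0$. On small balls of diameter less than $\tau_1$, the space $\mathcal Q$ generates $K'$. □

We can now prove the main result of this section.

**Theorem 4.3.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc and definable. The set $\{x:\overline\partial f(x)\ne\emptyset\}$ has a finite partition into definable $C^q$ tracks with the following properties.*

(i) *At each point $\bar x$ of each track $\mathcal M$, the function $f$ has pdg structure along $\mathcal M$, with definable $C^q$ primal functions.*

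(ii) *If $\mathcal M$ is primal, the size is at most $k(p+2)$. It is at most $k(p+1)$ if $\overline\partial f$ is also bounded on $\mathcal M$ near $\bar x$, as happens when $f$ is locally Lipschitz. For the other tracks these bounds increase by one.*

(iii) *Let $c$ lie outside a certain definable subset of $\mathbb R^n$ of dimension less than $n$. Then every Clarke critical point $x$ of $f-\langle c,\cdot\rangle$ lies on one of the primal tracks and satisfies $c\in\operatorname{ri}\overline\partial f(x)$.*

*Proof.* The mapping $\overline\partial f$ is definable, and (1) passes to submanifolds. It therefore suffices to partition a definable set $X\subset\operatorname{dom}\overline\partial f$ contained in one of the manifolds from [4]. We use induction on $\dim X$.

By cell decomposition and a permutation of coordinates, we may assume that $X$ is a $C^q$ graph $\chi(u)=(u,v(u))$ over an open set in $\mathbb R^p$. Let $\bar V$ consist of the last $n-p$ unit vectors, and define $K$ by (2).

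If $p=0$, the single set $K$ is generated by its $k$-dimensional affine hull, and Lemma 2.1 applies. If $p\ge1$, apply Proposition 4.2 and treat the exceptional set by induction. On each remaining piece, $K$ is locally generated by $\bar z+T\mathcal Q$. Lemma 2.1 then gives item (i) and the general bounds in item (ii).

If $\overline\partial f$ is bounded on $\mathcal M$ near $\bar x$, the selections of $K'$ in $\mathcal Q$ on a small ball form a bounded subset of $\mathcal Q$. So $K'$ satisfies $(T_1)$. For $k\ge1$, Proposition 3.2(i) replaces $\mathcal Q$ by an affine space of polynomial maps of dimension $k(p+1)$. For $k=0$ there is nothing to prove.

For item (iii), the graph of $\overline\partial f$ over a track has dimension $p+k$, which is less than $n$ unless the track is primal. The pairs $(x,c)$ with $c$ on the relative boundary of $\overline\partial f(x)$ form a set of dimension less than $p+k\le n$. Exclude all $c$ that occur in these finitely many sets of dimension less than $n$. □

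## 5 Lower bounds on the number of multipliers

We first show that the bound $k(p+1)$ cannot be lowered, even for generic linear perturbations.

**Proposition 5.1.** *Let $k\ge2$ and $p\ge1$. There is a strongly convex semialgebraic function $f$ on $\mathbb R^p\times\mathbb R^k$ such that, for all small $c$, the minimizer $x_c$ of $f-\langle c,\cdot\rangle$ lies on the primal track $\mathbb R^p\times\{0\}$. Every pdg structure at $x_c$, along any primal track, has size at least $k(p+1)$. In particular, none is strongly transversal.*

*Proof.* Let $m:=k(p+1)$. Take distinct unit vectors $z_0,\dots,z_m\in\mathbb R^k$, of which the first $k+1$ form a regular simplex. Let $L_0=\dots=L_k=0$, and let $L_{k+1},\dots,L_m$ be a basis of $\mathbb R^{k\times p}$ with norms less than one. Then
$$f(u,w):=\tfrac12|u|^2+\tfrac12|w|^2+\max_j\langle z_j+L_ju,w\rangle$$
is strongly convex. We have $\partial f(u,0)=\{u\}\times K(u)$, where $K(u)=\operatorname{conv}\{z_j+L_ju\}$ contains the simplex. Hence $x_c=(y,0)$ for small $c=(y,c')$.

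For $u$ small and $w$ near $z_j$, the point $z_j+L_ju$ maximizes $\langle\cdot,w\rangle$ over $K(u)$. Let $\zeta$ be a $C^1$ selection with $\zeta(y)=z_j+L_jy$. Then $\langle\zeta(u)-z_j-L_ju,w\rangle$ has a local maximum at $u=y$ for an open set of $w$. This forces $J\zeta(y)=L_j$.

The $m+1$ pairs $(z_j+L_jy,L_j)$ are affinely independent. So every generating affine space has dimension at least $m$, and Lemma 2.1(i) gives the bound along $\mathbb R^p\times\{0\}$.

Finally, suppose $f$ has pdg structure at $x_c$ along another primal track. By condition (iii) of the definition, points of that track near $x_c$ have subgradients near $(y,0)$. At a point with $w\ne0$, however, every subgradient $(g_1,g_2)$ satisfies $\langle g_2,w\rangle\ge|w|/k$, so $|g_2|\ge1/k$. The track therefore lies locally in $\{w=0\}$. Having dimension $p$, it coincides with $\{w=0\}$ near $x_c$. □

We now turn to the dependence on $\theta$. Let $\mathbb D$ be the closed unit disc in $\mathbb R^2$.

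**Lemma 5.2.** *Let $N\ge1$ be an integer, let $0<\theta\le1/(13N)$, and let $u_0$ lie in an open interval $I$. There are finitely many unit vectors $e_j\in\mathbb R^2$ and functions $h_j\ge1$ on $\mathbb R$ with the following properties.*

(i) *Each $h_j-1$ is supported in $I$ and has $C^{1,\theta}$ norm as small as desired.*

(ii) *The family $K(u):=\operatorname{conv}\big(\mathbb D\cup\{h_j(u)e_j\}_j\big)$ is not generated near $u_0$ by any affine space of $C^1$ maps of dimension less than $N$.*

*Proof.* We may take $u_0=0$.

*Step 1: construction.* Let $M:=2N+1$. Choose unit vectors $\omega_1,\dots,\omega_{2M}\in\mathbb R^M$, any $M$ of which are linearly independent. By compactness there is $c_0>0$ such that every unit vector $\nu$ satisfies $|\langle\nu,\omega_i\rangle|\ge c_0$ for at least $M$ indices $i$.

Fix an integer $H\geq 1$ with $3^{-H}\le c_0/2$. Divide the *levels* $\ell=1,2,\dots$ into consecutive blocks of length $2H$. Label the blocks cyclically by $1,\dots,2M$, and let $i(\ell)$ be the label of the block containing $\ell$.

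Let $\phi:\mathbb R\to[0,1]$ be smooth and $2$-periodic, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. As in Schoenberg's space-filling curve, $\phi(3^{\ell-1}u)=d_\ell$ at each Cantor point $u=\sum2d_\ell3^{-\ell}$ with digits $d_\ell\in\{0,1\}$. Define
$$a(u):=\sum_{\ell\ge1}3^{-\ell(1+\theta)}\phi(3^{\ell-1}u)\,\omega_{i(\ell)}\in\mathbb R^M .$$
This map is $C^{1,\theta}$, by the series estimate used in Lemma 3.1, and $|a|\le\frac12$.

Suppose two Cantor points $u,u'$ first differ at a level $\ell$ in the first half of a block, and that the unit vector $\nu$ satisfies $|\langle\nu,\omega_{i(\ell)}\rangle|\ge c_0$. In $\langle\nu,a(u')-a(u)\rangle$, the terms from that block have a sum of modulus at least $\frac{c_0}2\,3^{-\ell(1+\theta)}$. Later blocks contribute at most $\frac12 3^{-H}3^{-\ell(1+\theta)}$. Since $|u'-u|\le3^{1-\ell}$,
$$|\langle\nu,a(u')-a(u)\rangle|\ge\tfrac{c_0}{12}\,3^{-\ell\theta}|u'-u|. \tag{6}$$

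Take distinct unit vectors $e_1,\dots,e_M\in\mathbb R^2$ and a smooth cutoff $\xi\ge0$, compactly supported in $I$ and equal to $1$ near $0$. Put $h_j:=1+\varepsilon\xi\,(1+a_j)$. For small $\varepsilon>0$, item (i) holds, and $h_j(u)$ is the support function of $K(u)$ at $e_j$.

*Step 2: a consequence of finite dimension.* Suppose item (ii) fails. On a compact interval $W$ about $0$, the generating selections have the form $A(\cdot)\delta$. Here $A$ is a $C^1$ map into $\mathbb R^{2\times N}$. The vectors $\delta$ can be taken in a bounded set, because the selections are uniformly bounded.

For each $u\in W$ and each $j$, let $A(\cdot)\delta_j(u)$ be a selection through $(u,h_j(u)e_j)$. Put $X_j(u):=e_j\delta_j(u)^\top$ and $X:=\sum_jX_j$. With the trace inner product,
$$b_j(u,u'):=h_j(u')-h_j(u)-\langle X_j(u),A(u')-A(u)\rangle\ge0$$
for $u,u'\in W$. Moreover,
$$\sum_j\big(b_j(u,u')+b_j(u',u)\big)=\langle X(u')-X(u),A(u')-A(u)\rangle .$$

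Since $M>2N$, there is a unit vector $\nu(u)\in\mathbb R^M$ with $\sum_j\nu_j(u)X_j(u)=0$. Writing $h=(h_1,\dots,h_M)$ and using $b_j\ge0$, we obtain
$$|\langle\nu(u),h(u')-h(u)\rangle|=\Big|\sum_j\nu_j(u)b_j(u,u')\Big|\le C\,|X(u')-X(u)|\,|u'-u|. \tag{7}$$

*Step 3: counting.* Let $\ell_0$ and $L$ be multiples of $4MH$. Consider the $2^L$ Cantor points whose digits vanish outside the levels $\ell_0<\ell\le\ell_0+L$. Fix $\ell_0$ so large that these points lie in $W\cap\{\xi=1\}$ for every $L$.

Assign to each point $u$ a *type*: a set of $M$ indices $i$ with $|\langle\nu(u),\omega_i\rangle|\ge c_0$. Call a level *visible* for a type if it lies in the first half of a block whose label belongs to that type. Exactly $L/4$ of the $L$ levels are visible.

By (6) and (7), two points of the same type that first differ at a visible level satisfy
$$|X(u')-X(u)|\ge c'\,3^{-L\theta},$$
with $c'>0$ independent of $L$. The range of $X$ is a bounded subset of $\mathbb R^{2N}$. Partition it into $O(3^{2NL\theta})$ sets of diameter less than $c'3^{-L\theta}$.

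Points of one type whose values of $X$ lie in one of these sets are determined by their digits at the invisible levels. So there are at most $2^{3L/4}$ of them. The number of types does not depend on $L$, and hence $2^{L/4}=O(3^{2NL\theta})$. Letting $L\to\infty$ gives
$$N\theta\ge\frac{\log2}{8\log3}>\frac1{13},$$
a contradiction. □

**Theorem 5.3.** *In each case below there is a finite convex function on $\mathbb R\times\mathbb R^2$ that is partly smooth near $0$ along the primal track $\mathcal M=(-1,1)\times\{0\}$, satisfies $0\in\operatorname{ri}\partial f(0)$, and has the stated properties.*

(i) *Given $0<\theta<1$, the family $K$ is generated by a bounded subset of $C^{1,\theta}$. Every pdg structure along $\mathcal M$ at $0$ has size at least $\lfloor1/(13\theta)\rfloor$.*

(ii) *The family $K$ is generated by a compact subset of $C^1$. There is no pdg structure along $\mathcal M$ at $0$.*

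*Proof.* Let $K(t)\supset\mathbb D$, $t\in[-1,1]$, be any continuous family of compact convex planar sets. Define
$$f(u,w):=\max\{tu-\tfrac12t^2+\langle z,w\rangle:|t|\le1,\ z\in K(t)\}.$$
This function is finite and convex. At $(u,0)$ with $|u|<1$, the maximum is attained exactly when $t=u$. Hence $f(u,0)=\frac12u^2$ and $\partial f(u,0)=\{u\}\times K(u)$. This gives the properties common to both cases, so it remains to choose $K$.

For item (i), let $N:=\lfloor1/(13\theta)\rfloor$. If $N=0$, take $K\equiv\mathbb D$. Otherwise take $K$ from Lemma 5.2 with $u_0=0$. It is generated by the convex combinations of the maps $h_je_j$ and the constant maps into $\mathbb D$. The size bound follows from Lemma 2.1(i).

For item (ii), choose disjoint open intervals $I_N\subset(0,1)$ that tend to $0$. Apply Lemma 5.2 in each $I_N$ with $\theta=1/(13N)$, making the $C^1$ norms of the functions $h_j-1$ at most $1/N$. All the resulting maps $h_je_j$, together with the constant maps into $\mathbb D$, form a compact set $\Sigma\subset C^1([-1,1];\mathbb R^2)$.

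Put $K(u):=\operatorname{conv}\{\zeta(u):\zeta\in\Sigma\}$. The closed convex hull of $\Sigma$ is compact and generates $K$. On $I_N$ this family agrees with the one from Lemma 5.2. Every neighborhood of $0$ contains $I_N$ for all large $N$, so no finite-dimensional affine space of $C^1$ maps generates $K$ near $0$. Lemma 2.1(i) completes the proof. □

Thus, for $p=1$, $k=2$ and $0<\theta<1$, the worst-case number of multipliers under $(T_\theta)$ lies between $\lfloor1/(13\theta)\rfloor$ and $26/\theta$.

## 6 Concluding remarks

The two structural hypotheses of [16] are of different natures. For lsc definable functions, pdg structure along a primal track is present at all critical points of almost every linear perturbation. Strong transversality can fail for an open set of perturbations, even for a maximum of convex quadratics. The count $k(p+1)$ explains the difference. A strongly transversal multiplier records only a subgradient, whereas in general it must also record that subgradient's $kp$ velocity components along the track. Fixing the multiplier still gives a smooth selection through every subgradient, as in [16, Thm. 4.2(i)].

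Our results describe $\overline\partial f$ on the track only. They cannot be strengthened to a generic representation $f=f(\bar x)+\sigma\circ F$ of the kind in [19], with $\sigma$ finite and sublinear, $F\in C^2$ and $F(\bar x)=0$. Such a function agrees with its first-order directional expansion up to $O(|x-\bar x|^2)$. This fails at the minimizer of $|x|+|x|^{3/2}-cx$ for all $|c|<1$.

We have not determined whether the bound $k(p+2)$ is sharp for unbounded subdifferentials. Nor have we given an intrinsic test for pdg structure with merely continuous Hessians. Theorem 5.3(ii) shows that the existence of $C^1$ selections is not such a test.
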